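# Feasible Distributed Allocation of Indivisible Resources with Nonconvex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feasible methods for distributed resource allocation keep every iterate within the resource limits, but their guarantees of global optimality rest on convexity. This paper treats indivisible resources and arbitrary bounded costs. For inequality constraints, where each node chooses from a bounded menu of bounded bundles that includes the empty one, we give a randomized feasible method in which a node uses only its own data and share. Let $c\le1$ be its temperature and $\lambda$ the smallest algebraic connectivity of the graphs along which the resources move. If each resource is handled by at least $Ce^{1/c}$ nodes, the spectral gap of the method lies between $\lambda e^{-1/c}/C$ and $\lambda$, on every network and for any number of resources. Here $C$ depends only on the menu and bundle sizes. Under the same condition, the expected cost comes within $O(c)$, per node and handled resource, of the global optimum in time $1/\lambda$, up to factors that depend on $c$ and logarithmically on the number $n$ of nodes. For a fixed number of equality constraints and bounded box constraints, pairwise exchanges reach error $\epsilon n$ in time $\mathrm{poly}(n)e^{O(1/\epsilon)}$, and find an exact optimum in polynomial time when the costs are bounded integers. In that setting, no memoryless pairwise rule avoids the exponential dependence on $1/\epsilon$.

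## I. Introduction

A resource allocation method is *feasible* if each of its iterates respects the resource limits, so that the system can operate while the method runs. Wu, Magnússon and Johansson [1] obtained such a method, DRRA, for several resources on a general network. Each node holds a share of the resources and neighbors re-divide their shares. A barrier keeps nodes away from the boundaries of their local constraints, where they would block the flow. Later feasible methods come with rates [2] or converge to the exact optimum [3], [4]. All of these need divisible resources, and their guarantees of global optimality need convex costs. For smooth nonconvex costs, [2] establishes stationarity only.

Many loads, however, are either on or off, and many utilities are sigmoidal. Decomposition methods for such problems tighten the constraints and solve a convex relaxation [5]–[8]. Their error bounds can be much smaller than ours, but they maintain prices or other auxiliary variables, and they guarantee feasibility of the final or late iterates. Gibbs sampling is another standard tool [9], [10]. Its stationary distribution is nearly optimal, but general bounds on its convergence time are exponential in the number of nodes.

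We replace the minimization in DRRA by sampling and the barrier by a temperature $c$. *For inequality constraints and resources that are each shared by sufficiently many nodes, the resulting feasible method approaches the global optimum of a nonconvex integer problem on the time scale of linear consensus, up to logarithms and a factor that depends on the accuracy.* With costs in $[0,1]$, the results are as follows.

1. Suppose menus and bundles are bounded, each node can do without resources, and each resource is handled by at least $Ce^{1/c}$ nodes. Then the spectral gap is within a factor $Ce^{1/c}$ of the algebraic connectivity, and this factor is sharp up to $C$ (Theorem 1). The expected cost converges geometrically to within $O(c)$, per node and handled resource, of the optimum (Theorem 2). The constants do not depend on the network or on the number of resources.
2. For a fixed number of equality constraints and bounded boxes, Metropolis exchanges converge in polynomial time on every connected network at any fixed temperature. A suitable temperature gives an exact optimum in polynomial time for bounded integer costs (Theorem 3).
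3. For equality constraints, every memoryless pairwise rule with long-run error $\epsilon$ per node on all paths needs time $e^{\Omega(1/\epsilon)}$ on some instance (Theorem 4).

The first method is a zero-range process with coupled species and node-dependent, non-monotone rates. Spectral gaps of the correct order are known for one species on lattices [11], [12], for disordered exclusion on the complete graph [13], and for swaps between identical nodes on any graph [14]. We know of no earlier bound that covers the present case.

Several tools are borrowed. The reduction from a general graph to the complete graph follows Hermon and Salez [15]. Lemma 3 uses the Bochner identity of [16], together with the observation of [17], [18] that a nearly positive semidefinite conflict kernel gives a spectral gap. Theorem 2 uses entropy production in the manner of [19]. Theorem 3 uses complementary path encodings [20], balanced orderings [21] and a proximity argument from [22].

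Section II states the problem and Section III the algorithms. Section IV analyses them, Section V proves the lower bound, and Section VI concludes.

### Notation

For $a,y\in\mathbb Z_+^m$, write $|a|=\sum_r a_r$, $a!=\prod_r a_r!$ and $\binom ya=\prod_r\binom{y_r}{a_r}$. The vector $e_r$ is the $r$th unit vector. Bold letters collect one variable per node, and $\mathbf x_{-i}$ omits node $i$. We put $\operatorname{Ent}(h)=\mathbb E[h\log h]-\mathbb E[h]\log\mathbb E[h]$. The spectral gap of a reversible chain with Dirichlet form $\mathcal E$ is $\gamma=\inf_F\mathcal E(F)/\operatorname{Var}F$. We use four standard facts.

- **(S1)** The variance of a function of independent variables is at most the sum of its expected one-variable variances. The same holds for $\operatorname{Ent}$ [23].
- **(S2)** Under the uniform law on at most $n$ points, $\operatorname{Ent}(F^2)\le(2+\log n)\operatorname{Var}F$ [24].
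- **(S3)** Let $h_t$ be the density at time $t$ of a finite irreducible reversible chain with respect to its stationary law $\pi$. Then $\frac{d}{dt}\operatorname{Ent}(h_t)\le-4\mathcal E(\sqrt{h_t})$, and the total variation distance to $\pi$ is at most $\pi_{\min}^{-1/2}e^{-\gamma t}$ [24].
- **(S4)** Vectors in $[-\Delta,\Delta]^m$ with sum zero can be ordered so that every partial sum lies in $[-m\Delta,m\Delta]^m$ (the Steinitz lemma, see [22]).

## II. Problem Formulation and Transformation

### A. Problem Formulation

There are $n$ nodes and $m$ resources. Resource $r$ consists of $b_r$ indivisible units and is handled by a set $\mathcal V_r$ of $n_r$ nodes. These nodes are joined by a connected graph with symmetric weights $W^r_{ij}\ge0$. Let $\lambda$ be the minimum over $r$ of the second smallest eigenvalue of the weighted Laplacian of that graph, and put $N=n+\sum_r n_r$. In the setting of [1], every node handles every resource and $N=(m+1)n$.

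Node $i$ selects a *mode* $x_i$ from a finite menu $\mathcal X_i$. Mode $x$ costs $f_i(x)$ and needs the bundle $a_i(x)\in\mathbb Z_+^m$, which contains only resources handled by $i$. The problem is

$$
\underset{x_i\in\mathcal X_i}{\text{minimize}}\quad f(\mathbf x)=\sum_i f_i(x_i)\qquad\text{subject to}\quad\sum_i a_i(x_i)\le b. \tag{1}
$$

Its optimal value is $f^\star$. Let $f^{\rm rel}\le f^\star$ be the optimal value when nodes may randomize and the constraints need hold only in expectation.

**Assumption 1.** For positive integers $q$ and $\Delta$:

(a) $|\mathcal X_i|\le q$, $0\le f_i(x)\le1$ and $|a_i(x)|\le\Delta$ for all $i$ and $x$.

(b) Every menu contains a mode $0$ with $a_i(0)=0$.

(c) $1\le b_r\le\Delta n_r$ for all $r$.

Condition (c) loses no generality, since an empty resource can be deleted and a larger budget can never be used up. Neither convexity nor a rank condition is assumed.

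### B. Problem Transformation Using a Gibbs Distribution

Fix $c>0$. For a share $y\in\mathbb Z_+^m$ of the resources handled by $i$, define

$$
w_i(y)=\sum_{x:\,a_i(x)\le y}\frac{e^{-f_i(x)/c}}{a_i(x)!\,(y-a_i(x))!},
$$

and let $P_i(x\mid y)$ be the term of $x$ divided by $w_i(y)$. The function $-c\log w_i$ is a soft version of the primal function $\min\{f_i(x):a_i(x)\le y\}$ used in [1].

Write $z_i=y_i-a_i(x_i)$ for the *idle* units at node $i$. In place of solving (1), we sample from

$$
\pi(\mathbf x,\mathbf y)\propto\prod_i\frac{e^{-f_i(x_i)/c}}{a_i(x_i)!\,z_i!},\qquad z_i\ge0,\quad\sum_i y_i=b. \tag{2}
$$

This law has two descriptions.

- The shares have law $\pi(\mathbf y)\propto\prod_i w_i(y_i)$. Given the shares, the modes are independent with laws $P_i(\cdot\mid y_i)$.
- Given the modes, the $k_r=b_r-\sum_i a_{ir}(x_i)$ idle units of each resource $r$ are placed independently and uniformly on $\mathcal V_r$. The modes have law

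$$
\pi(\mathbf x)\propto e^{-f(\mathbf x)/c}\prod_i\frac1{a_i(x_i)!}\prod_r\frac{n_r^{k_r}}{k_r!}. \tag{3}
$$

### C. Motivating Examples

*1) Rate control.* The nodes are flows, the resources are links, and $\mathcal V_r$ is the set of flows on link $r$. Each flow has a menu of integer rates with arbitrary utilities, such as the sigmoidal ones in [2]. If rates and route lengths are bounded, then so are $q$, $\Delta$ and $N/n$, however many links there are.

*2) Unit commitment.* Generator $i$ has finitely many integer output levels with arbitrary costs, and total output must cover the demand. Let $a_i$ be the amount by which the generator falls short of its largest output, and let $b$ be total capacity minus demand. Mode $0$ is then full output.

## III. Algorithm

### A. Algorithm Idea: Moving Idle Units

As in right-hand side allocation [1], a node never uses more than its share. Shares change because idle units perform random walks. The mean number of idle units of resource $r$ at a node with share $y$ is

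$$
\bar z_{ir}(y)=\sum_xP_i(x\mid y)\,(y_r-a_{ir}(x))=\frac{w_i(y-e_r)}{w_i(y)},
$$

which is zero if $y_r=0$ and positive otherwise. The density of idle units will play the role of a price.

### B. Sampled Reallocation

**Algorithm 1.**

1. Split $b$ into shares $y_i$ in any way. Each node draws $x_i\sim P_i(\cdot\mid y_i)$.
2. For each resource $r$ and all $i,j\in\mathcal V_r$, the following occurs at rate $W^r_{ij}\,\bar z_{ir}(y_i)$:
   - Node $i$ lowers $y_i$ by $e_r$, redraws $x_i\sim P_i(\cdot\mid y_i)$, and sends one unit to $j$.
   - Node $j$ raises $y_j$ by $e_r$ and redraws $x_j\sim P_j(\cdot\mid y_j)$.

No cost function is exchanged and no handshake is needed. Since $a_i(x_i)\le y_i$ and the shares never sum to more than $b$, every iterate is feasible. This remains true if units are delayed or lost, although the convergence results assume immediate delivery.

If $\sum_jW^r_{ij}\le1$, the expected number of transfers per unit time is at most $\Delta N$. The number $\lambda$ is the convergence rate of linear consensus with the same weights.

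The shares form an irreducible Markov chain. It is reversible for $\pi(\mathbf y)$, because a transfer from $i$ to $j$ and its reverse both have stationary flow proportional to $W_{ij}^r\,w_i(y_i-e_r)\,w_j(y_j)\prod_{l\ne i,j}w_l(y_l)$. At every time, the law of the modes given the shares is the same as under $\pi$.

### C. Equality Constraints

When units cannot be left idle, we consider

$$
\underset{y_i\in\mathcal Y_i}{\text{minimize}}\quad\phi(\mathbf y)=\sum_i\phi_i(y_i)\qquad\text{subject to}\quad\sum_iy_i=b, \tag{4}
$$

with optimal value $\phi^\star$.

**Assumption 2.** The $n\ge2$ nodes form one connected graph, $\mathcal Y_i=\prod_r\{0,\dots,\Delta_{ir}\}$ with $1\le\Delta_{ir}\le\Delta$, $0\le\phi_i\le1$, and (4) is feasible.

**Algorithm 2.** Start from a feasible allocation. For each resource and each ordered pair of neighbors, propose at rate one to transfer one unit. Reject if a box constraint would be violated. Otherwise accept with probability $\min\{1,e^{-\delta/c}\}$, where $\delta$ is the change in the cost of the two nodes.

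All iterates are feasible, and the chain is reversible for $\mu(\mathbf y)\propto e^{-\phi(\mathbf y)/c}$.

## IV. Convergence Analysis

### A. Main Results

Put $\Gamma=q(1+\Delta)^\Delta e^{1/c}$. The first two theorems require

$$
n_r\ge(1+\Delta)\Gamma\quad\text{for all }r. \tag{5}
$$

**Theorem 1.** *Under Assumption 1 and (5), the spectral gap of the shares in Algorithm 1 satisfies*

$$
\frac{\lambda}{1+4\Gamma}\le\gamma\le\lambda .
$$

The factor $e^{1/c}$ is necessary. Take a single unit, and let each node have cost $0$ if it uses the unit and cost $1$ otherwise. The unit then performs a random walk slowed down by $1+e^{1/c}$, so $\gamma=\lambda/(1+e^{1/c})$.

**Theorem 2.** *Suppose Assumption 1 and (5) hold and $c\le1$. There is $C=C(q,\Delta)$ such that, from any initial shares and for all $t\ge0$, Algorithm 1 satisfies*

$$
\mathbb Ef(\mathbf x^t)-f^\star\le\mathbb Ef(\mathbf x^t)-f^{\rm rel}\le CcN\big(1+e^{-t/\tau}\log n\big),\qquad\tau=\frac C\lambda\Big(\frac{e^{1/c}}c+\log n\Big).
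$$

In particular, the error is at most $2CcN$ at all times $t\ge\tau\log\log n$. Some lower bound on $n_r$ is unavoidable. With $n_r\le3$, problem (1) contains bounded three-dimensional matching, which has no approximation scheme unless P = NP [25].

*Remark (divisible resources).* Let the menus be arbitrary sets containing a mode $0$, with costs in $[0,1]$ and real demands in $[0,1]$. Assume that all minima are attained, each node handles at most $d$ resources, and $\beta n_r\le b_r\le n_r$. For an integer $D\ge2/\beta$, round demands up and budgets down to multiples of $1/D$, and keep a cheapest mode for each rounded bundle. Feasibility is preserved, and Assumption 1 holds with $\Delta=dD$ and $q=(D+1)^d$. Switching each node of an optimal solution to mode $0$ with probability $2/(\beta D)$ meets the rounded budgets in expectation. So Theorem 2 applies under (5), with an additional error of at most $2n/(\beta D)$.

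**Theorem 3.** *Suppose Assumption 2 holds and $c\le1$. There is $C=C(m,\Delta)$ such that Algorithm 2 has spectral gap at least $(ne^{1/c})^{-C}$. Moreover, from any feasible start:*

1. *$\mathbb E\phi(\mathbf y^t)\le\phi^\star+Ccn$ for all $t\ge(ne^{1/c})^C$.*
2. *If all costs are multiples of $1/M$ for a positive integer $M$, there is $c=c(n,m,\Delta,M)$ such that, for each $t\ge n^{CM}$, $\mathbf y^t$ is optimal with probability at least $1-1/n$.*

If every node handles every resource, (1) is the case of (4) with $\mathcal Y_i=\{0,\dots,\Delta\}^m$ and $\phi_i(y)=\min\{f_i(x):a_i(x)\le y\}$. Theorem 3 then applies to (1) without condition (5).

### B. Proof of Theorem 1

In this subsection and the next, expectations refer to (2) unless they involve an iterate. For a function $F$ of the shares, let $F^{r,i\to j}$ be its value after one unit of $r$ moves from $i$ to $j$. Since $\bar z_{ir}=\mathbb E[z_{ir}\mid\mathbf y]$, the Dirichlet form is

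$$
\mathcal E(F)=\tfrac12\,\mathbb E\sum_r\sum_{i,j}W^r_{ij}\,z_{ir}\,(F^{r,i\to j}-F)^2 .
$$

Given $\mathbf x$, label the idle units. Let $\operatorname{Var}_s$ be the variance over the position of unit $s$ alone, and put $\mathcal D(F)=\mathbb E\sum_{s\text{ idle}}\operatorname{Var}_sF$. Fact (S1) and the definition of $\lambda$, applied to one unit at a time, give

$$
\mathbb E\operatorname{Var}(F\mid\mathbf x)\le\mathcal D(F)\le\mathcal E(F)/\lambda. \tag{6}
$$

The network enters the lower bound only through (6). It remains to control the variance caused by the modes. The first two lemmas show that a change of mode at one node is controlled by the movement of idle units.

**Lemma 1.** *Define either $g_i=\mathbb E[F\mid\mathbf x,y_i]$ for all $i$, or $g_i=\mathbb E[F^2\mid\mathbf x,y_i]^{1/2}$ for all $i$. Then $g_i$ depends only on $(\mathbf x_{-i},y_i)$, and $\sum_i\mathbb E\operatorname{Var}(g_i\mid\mathbf x)\le2\mathcal D(F)$.*

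*Proof.* See Appendix A.

**Lemma 2.** *Fix $i$ and condition on $\mathbf x_{-i}$. Let $\pi_i(x)=\pi(x_i=x\mid\mathbf x_{-i})$. For every function $g$ of $y_i$,*

$$
\sum_{x\ne0}\pi_i(x)\big(\mathbb E[g\mid x_i=x]-\mathbb E[g\mid x_i=0]\big)^2\le\Gamma\,\pi_i(0)\operatorname{Var}(g\mid x_i=0).
$$

*Proof.* See Appendix B.

The third lemma shows that the coupling constraints create no bottleneck among the modes.

**Lemma 3.** *Under (5), every function $G$ of $\mathbf x$ satisfies*

$$
\operatorname{Var}G\le2\sum_i\mathbb E\sum_{x\ne0}\pi_i(x)\big(G(x,\mathbf x_{-i})-G(0,\mathbf x_{-i})\big)^2 .
$$

*Proof.* See Appendix C.

Take $G=\mathbb E[F\mid\mathbf x]$. It equals $\mathbb E[g_i\mid\mathbf x]$ for the first choice of $g_i$ in Lemma 1. Lemmas 3, 2 and 1, in this order, yield

$$
\operatorname{Var}G\le2\Gamma\sum_i\mathbb E\operatorname{Var}(g_i\mid\mathbf x)\le4\Gamma\mathcal D(F).
$$

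By (6), $\operatorname{Var}F=\mathbb E\operatorname{Var}(F\mid\mathbf x)+\operatorname{Var}G\le(1+4\Gamma)\mathcal E(F)/\lambda$.

For the upper bound, choose a resource $r$ whose Laplacian has an eigenvector $\psi$ with eigenvalue $\lambda$, and put $F=\sum_i\psi_iy_{ir}$. Both inequalities in (6) are equalities for this $F$. Hence $0<\mathcal E(F)\le\lambda\operatorname{Var}F$. ∎

### C. Proof of Theorem 2

Here $C$ denotes constants that depend only on $q$ and $\Delta$. The next lemma says that a distribution which the algorithm barely changes is nearly optimal.

**Lemma 4.** *Under (5), every function $F$ of the shares with $\mathbb EF^2=1$ satisfies*

$$
\mathbb E[F^2f(\mathbf x)]-f^{\rm rel}\le CcN+Ce^{1/c}\mathcal D(F).
$$

*Proof.* See Appendix D.

Taking $F=1$ shows that $f^\star-f^{\rm rel}\le CcN$. It therefore suffices to bound $\mathbb Ef(\mathbf x^t)-f^\star$.

Let $h$ be the density of $\mathbf y^t$ with respect to $\pi$. Then $\bar h=\mathbb E[h\mid\mathbf x]$ is the density of $\mathbf x^t$. Since $0\le k_r\le\Delta n_r$, we have $\Delta^{-\Delta n_r}\le n_r^{k_r}/k_r!\le e^{n_r}$. There are at most $q^n$ mode vectors, so (3) gives

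$$
\big|\log\pi(\mathbf x)+(f(\mathbf x)-f^\star)/c\big|\le CN
$$

for all feasible $\mathbf x$. The Shannon entropy of $\mathbf x^t$ lies in $[0,n\log q]$, and hence

$$
\big|c\operatorname{Ent}(\bar h)-(\mathbb Ef(\mathbf x^t)-f^\star)\big|\le CcN. \tag{7}
$$

By (S1) and (S2), applied to the idle units,

$$
\operatorname{Ent}(h)-\operatorname{Ent}(\bar h)=\mathbb E\operatorname{Ent}(h\mid\mathbf x)\le(2+\log n)\,\mathcal D(\sqrt h).
$$

Combining this with (7), Lemma 4 and (6) gives $\operatorname{Ent}(h)\le CN+\tau\mathcal E(\sqrt h)$. By (S3),

$$
\operatorname{Ent}(h)\le CN+e^{-t/\tau}\log\big(1/\pi(\mathbf y^0)\big).
$$

To bound the last term, note that $w_i(y)\ge e^{-1/c}/y!$, that $\prod_iy_{ir}!\le b_r!$, and that $\prod_i\sum_yw_i(y)\le q^ne^N$. Also $1/c\le\log n$ by (5). Thus $\log(1/\pi(\mathbf y^0))\le CN\log n$. Since $\operatorname{Ent}(\bar h)\le\operatorname{Ent}(h)$, a second use of (7) completes the proof. ∎

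### D. Proof of Theorem 3

Here $C$ depends only on $m$ and $\Delta$. Put $B=(\Delta+1)^m$. At most $(nB)^s$ allocations differ from a given one at no more than $s$ nodes.

**Lemma 5.** *Algorithm 2 is irreducible and has spectral gap at least $(ne^{1/c})^{-C}$.*

*Proof.* See Appendix E.

**Lemma 6.** *Let all costs be multiples of $1/M$, and put $g=(2m\Delta+1)^m$. Every feasible $\mathbf y$ of cost $\phi^\star+j/M$ differs from some optimal allocation at no more than $gj$ nodes.*

*Proof.* See Appendix F.

We have $\mu_{\min}\ge(Be^{1/c})^{-n}$. By Lemma 5 and (S3), after enlarging $C$, the law of $\mathbf y^t$ is within $e^{-n/c}\le\min\{c,1/(2n)\}$ of $\mu$ in total variation for all $t\ge(ne^{1/c})^C$.

The mean cost under $\mu$ exceeds $\phi^\star$ by at most $c$ times the Shannon entropy of $\mu$, hence by at most $cn\log B$. This proves part 1.

For part 2, choose $c$ with $e^{1/(Mc)}=(4nB)^{g+1}$. By Lemma 6,

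$$
\mu(\phi>\phi^\star)\le\sum_{j\ge1}(nB)^{gj}e^{-j/(Mc)}\le\frac1{2n}.
$$

For this $c$, the required time is at most $n^{CM}$ after a further enlargement of $C$. ∎

## V. A Lower Bound for Memoryless Rules

Theorem 3 needs time $e^{O(1/\epsilon)}\mathrm{poly}(n)$ for error $\epsilon n$. We show that a different acceptance rule cannot remove the exponential.

Consider (4) with $m=\Delta=1$ and $\phi_i(y)=p_iy$, where $p_i\in[0,1]$. A *memoryless pairwise rule* is a function $R:[0,1]^2\to[0,1]$. Under it, a unit at node $i$ moves to an empty neighbor $j$ at rate $R(p_i,p_j)$. Call the rule *$\epsilon$-accurate* if

$$
\limsup_{t\to\infty}\mathbb E\phi(\mathbf y^t)\le\phi^\star+\epsilon n
$$

on every path graph, for all costs, budgets and feasible starts. Algorithm 2 with $c=\epsilon/C$ is such a rule.

**Theorem 4.** *Let $0<\epsilon\le1/14$ and $J=\lfloor1/(14\epsilon)\rfloor$. For every $\epsilon$-accurate rule and every odd $n\ge3$, there are an instance on the $n$-node path and a feasible start such that $\mathbb E\phi(\mathbf y^t)>\phi^\star+n/8$ for all $t<(n-2)2^{J-2}$.*

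*Proof.* First, all rates are positive. Suppose $R(p,p')=0$. Line up $L$ full nodes of cost $1$, two empty nodes of costs $p$ and $p'$, and $L$ empty nodes of cost $0$. No unit crosses the middle edge, so the error stays at least $L-1$. This contradicts accuracy for large $L$.

On a path, the chain is therefore irreducible and reversible for $\prod_i\omega_i^{y_i}$, where $\omega_{i+1}/\omega_i=R(p_i,p_{i+1})/R(p_{i+1},p_i)$. Call this quotient the *ratio* of the step from $p_i$ to $p_{i+1}$.

*Claim.* If $p-p'>6\epsilon$, then along every finite sequence of costs from $p$ to $p'$, the product $\kappa$ of the ratios exceeds $2$.

Use the $\ell$ interior terms of the sequence to connect a block of $L$ nodes of cost $p$ to a block of $L$ nodes of cost $p'$, and take $b=L$. Let $A$ and $A'$ count the units in the two blocks at stationarity, so that $L-A-\ell\le A'\le L-A$. Moving one unit between the blocks shows that

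$$
\mathbb E[(L-A)A']=\kappa\,\mathbb E[A(L-A')].
$$

If $\kappa\le2$, then $\mathbb E(L-A)^2\le2\,\mathbb EA^2+3\ell L$. As $A\le L$, this gives $\mathbb EA\ge L/3-\ell$. The error is at least $(p-p')\mathbb EA-\ell$, which exceeds $\epsilon(2L+\ell)$ for large $L$. The claim follows.

Now consider the loop that descends from cost $1$ to cost $1/2$ in $J$ equal steps and returns to $1$ in one step. Each descending step has size at least $7\epsilon$, so its ratio exceeds $2$. If $R(1/2,1)\ge2^{-J}$, the product of the ratios around the loop exceeds $1$. Traversing the loop backwards many times and then stepping from $1$ to $0$ would give $\kappa\le2$, contrary to the claim. Hence $R(1/2,1)<2^{-J}$.

Finally, with $L=(n-1)/2$, line up $L$ full nodes of cost $1/2$, one empty node of cost $1$, and $L$ empty nodes of cost $0$. Then $\phi^\star=0$. Units leave the first block at rate less than $2^{-J}$, so $\mathbb E\phi(\mathbf y^t)\ge(L-2^{-J}t)/2$. This exceeds $n/8$ for the stated times. ∎

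## VI. Conclusion

For bounded menus of indivisible resources, sampling gives feasible reallocation methods with global guarantees and no convexity assumption. Under inequality constraints with sufficiently many nodes per resource, the spectral gap is proportional to the algebraic connectivity of the network, up to a sharp factor of order $e^{1/c}$.

The bounds are exponential in the inverse accuracy. Theorem 4 shows that this is necessary only for memoryless pairwise rules under equality constraints. For equality constraints we obtain a polynomial of high degree in $n$, and we do not know whether the gap is again proportional to the algebraic connectivity.

## Appendix

### A. Proof of Lemma 1

Given $\mathbf x$ and $y_i$, the idle vectors $(z_j)_{j\ne i}$ have law proportional to $\prod_{j\ne i}1/z_j!$, with total $b-y_i-\sum_{j\ne i}a_j(x_j)$. This law does not involve $x_i$, which proves the first assertion.

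Fix $\mathbf x$. For an idle unit $s$ of a resource $r$ handled by $i$, let $I_s$ indicate that $s$ is at node $i$. The $I_s$ are independent with means $1/n_r$. Units of one resource are exchangeable, so conditioning on $y_i$ in the definition of $g_i$ is the same as conditioning on all the $I_s$. By (S1),

$$
\operatorname{Var}(g_i\mid\mathbf x)\le\sum_s\frac1{n_r}\Big(1-\frac1{n_r}\Big)\,\mathbb E\big[(g_i|_{I_s=1}-g_i|_{I_s=0})^2\mid\mathbf x\big].
$$

Let $F^{s\to i}$ be the value of $F$ after $s$ is moved to $i$. The squared difference above is at most the conditional mean of $(F^{s\to i}-F)^2$, given $I_s=0$ and the other indicators. This follows from Jensen's inequality for the first choice of $g_i$, and from the triangle inequality in $L^2$ for the second.

The term of $s$ is thus at most $n_r^{-1}\mathbb E[(F^{s\to i}-F)^2\mid\mathbf x]$. Summing this over $i\in\mathcal V_r$ gives $2\,\mathbb E[\operatorname{Var}_sF\mid\mathbf x]$. Now sum over $s$ and average over $\mathbf x$. ∎

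### B. Proof of Lemma 2

Put $K=b-\sum_{j\ne i}a_j(x_j)$, and let the subscript $0$ denote conditioning on $x_i=0$. Under this conditioning, the coordinates of $y_i$ are independent $\operatorname{Bin}(K_r,1/n_r)$ variables.

Fix a mode $x$, and write $a=a_i(x)$ and $\beta(y)=\binom ya$. By (2),

$$
\pi(x_i=x,\,y_i=y\mid\mathbf x_{-i})=\pi_i(0)\,e^{(f_i(0)-f_i(x))/c}\,\beta(y)\,\mathbb P_0(y).
$$

Summing over $y$ gives

$$
\pi_i(x)=\pi_i(0)\,e^{(f_i(0)-f_i(x))/c}\,\mathbb E_0\beta,\qquad\mathbb E_0\beta=\prod_r\binom{K_r}{a_r}n_r^{-a_r}. \tag{8}
$$

If $\pi_i(x)>0$, then $\mathbb E[g\mid x_i=x]-\mathbb E_0g=\operatorname{Cov}_0(g,\beta)/\mathbb E_0\beta$. By Cauchy–Schwarz, the term of $x$ in the lemma is at most

$$
\pi_i(0)\,e^{1/c}\operatorname{Var}_0(g)\,\frac{\mathbb E_0\beta^2}{\mathbb E_0\beta}.
$$

The last quotient equals $\mathbb E[\beta\mid x_i=x]=\prod_r\mathbb E\binom{a_r+Z_r}{a_r}$, where $Z_r\sim\operatorname{Bin}(K_r-a_r,1/n_r)$. Since $\mathbb E\binom{Z_r}j\le(K_r/n_r)^j\le\Delta^j$, Vandermonde's identity gives

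$$
\mathbb E\binom{a_r+Z_r}{a_r}=\sum_j\binom{a_r}j\,\mathbb E\binom{Z_r}j\le(1+\Delta)^{a_r}.
$$

The quotient is therefore at most $(1+\Delta)^\Delta$. Summing over at most $q$ modes proves the lemma. ∎

### C. Proof of Lemma 3

*1) Lifting to labeled units.* Label all units. A *claim* is a triple $v=(i,x,T)$, where $x\ne0$ is a mode of node $i$ and $T$ is a set containing $a_{ir}(x)$ units of each resource $r$. Its *elements* are the node $i$ and the units in $T$. Its weight is

$$
\theta_v=e^{(f_i(0)-f_i(x))/c}\prod_rn_r^{-a_{ir}(x)}.
$$

Let $\sigma$ be a random set of claims with pairwise disjoint elements, drawn with probability proportional to $\prod_{v\in\sigma}\theta_v$. It determines a mode vector, in which nodes without a claim have mode $0$. Each feasible $\mathbf x$ arises from $\prod_r b_r!/(k_r!\prod_ia_{ir}(x_i)!)$ sets $\sigma$, so the mode vector has law (3).

Call $v$ *free* if it shares no element with a claim in $\sigma$. For any functions $U_v$,

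$$
\mathbb E\sum_{v\in\sigma}U_v(\sigma-v)=\mathbb E\sum_{v\text{ free}}\theta_vU_v(\sigma). \tag{9}
$$

For a function $G$ of $\sigma$, put $U_v(\sigma)=G(\sigma+v)-G(\sigma)$ and

$$
\mathcal LG=\sum_{v\text{ free}}\theta_vU_v(\sigma)-\sum_{v\in\sigma}U_v(\sigma-v).
$$

This is the generator of an irreducible reversible chain with Dirichlet form $\mathcal Q(G)=\mathbb E\sum_{v\text{ free}}\theta_vU_v^2$. If $G$ depends only on $\mathbf x$, then by (8), $\mathcal Q(G)$ is the sum on the right-hand side of the lemma, without the factor $2$. It thus suffices to prove $\mathbb E(\mathcal LG)^2\ge\frac12\mathcal Q(G)$ for all $G$, since every nonzero eigenvalue of $-\mathcal L$ is then at least $1/2$.

*2) The Bochner identity.* Below, $u$ and $v$ range over free claims, and $J(u,v)$ is the number of elements they share. Write $\mathcal LG=S_1-S_2$ for the two sums in its definition. Applying (9) once or twice gives

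$$
\begin{aligned}
\mathbb ES_1^2&=\mathbb E\sum_{u,v}\theta_u\theta_v\,U_u(\sigma)U_v(\sigma),\\
\mathbb ES_1S_2&=\mathbb E\sum_{J(u,v)=0}\theta_u\theta_v\,U_u(\sigma+v)U_v(\sigma),\\
\mathbb ES_2^2&=\mathcal Q(G)+\mathbb E\sum_{J(u,v)=0}\theta_u\theta_v\,U_u(\sigma+v)U_v(\sigma+u).
\end{aligned}
$$

In $\mathbb E(S_1-S_2)^2$, after symmetrizing the cross term, a pair with $J(u,v)=0$ contributes $\theta_u\theta_v$ times

$$
\big(U_u(\sigma+v)-U_u(\sigma)\big)\big(U_v(\sigma+u)-U_v(\sigma)\big).
$$

The two factors are equal, so this is nonnegative. Hence

$$
\mathbb E(\mathcal LG)^2\ge\mathcal Q(G)+\mathbb E\sum_{J(u,v)\ge1}\theta_u\theta_vU_uU_v. \tag{10}
$$

*3) The conflict kernel.* Write $\mathbf 1\{J\ge1\}=J-(J-1)_+$. The first part is positive semidefinite, because

$$
\sum_{u,v}J(u,v)\,\theta_u\theta_vU_uU_v=\sum_{\text{elements }e}\Big(\sum_{v\ni e}\theta_vU_v\Big)^2 .
$$

For the second part, use $(J-1)_+\le\binom J2$ and $|U_uU_v|\le(U_u^2+U_v^2)/2$. The last term of (10) is then at least $-\kappa\mathcal Q(G)$, where

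$$
\kappa=\max_u\sum_{\{e,e'\}\subseteq u}\ \sum_{v\ni e,e'}\theta_v
$$

and all claims are now allowed. We bound the inner sum using $b_r/n_r\le\Delta$.

- If $e$ is a node and $e'$ is a unit of resource $r$, each mode of that node contributes at most $e^{1/c}\Delta^{\Delta-1}/n_r$.
- If $e$ and $e'$ are units of resources $r$ and $r'$, possibly equal, each mode of each node in $\mathcal V_r$ contributes at most $e^{1/c}\Delta^{\Delta-1}/(n_rn_{r'})$. No other node contributes.

In both cases the inner sum is at most $\Gamma/(\Delta\min_rn_r)$. A claim contains at most $\Delta(\Delta+1)/2$ pairs of elements, so (5) gives $\kappa\le1/2$. ∎

### D. Proof of Lemma 4

*1) Prices from idle units.* For $k\in\mathbb Z_+^m$, define $p(k)\in[0,1]^m$ by

$$
e^{-p_r(k)/c}=\min\big\{1,\max\{e^{-1/c},k_r/n_r\}\big\}.
$$

Let $k$ be the vector of idle totals at $\mathbf x$, put $p=p(k)$, and define

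$$
R_i(\mathbf x)=f_i(x_i)+p^Ta_i(x_i)-\min_{x\in\mathcal X_i}\{f_i(x)+p^Ta_i(x)\}\in[0,1+\Delta].
$$

By weak duality, the minima sum to at most $f^{\rm rel}+p^Tb$. Moreover $p_rk_r\le cn_r$, since $t\log(1/t)\le1$. Therefore

$$
f(\mathbf x)-f^{\rm rel}\le\sum_iR_i(\mathbf x)+cN. \tag{11}
$$

*2) Each node responds almost optimally.* Fix $i$ and $\mathbf x_{-i}$, let $K$ be as in Appendix B, and put $\bar p=p(K)$. We have $k_r\le K_r\le k_r+\Delta$, and $n_re^{-1/c}\ge\Delta$ by (5). Hence $\bar p_r\le p_r\le\bar p_r+c$. With $\ell(x)=f_i(x)+\bar p^Ta_i(x)$ and $\ell^\star=\min_x\ell(x)$, it follows that

$$
R_i\le\ell(x_i)-\ell^\star+c\Delta .
$$

By (8), $\pi_i(x)$ is proportional to

$$
\omega(x)=e^{-f_i(x)/c}\prod_r\binom{K_r}{a_{ir}(x)}n_r^{-a_{ir}(x)}.
$$

Since $K_r/n_r\le\Delta e^{-\bar p_r/c}$, we have $\omega(x)\le\Delta^\Delta e^{-\ell(x)/c}$.

A mode that uses a resource with $\bar p_r=1$ has $\ell\ge1\ge\ell(0)$. So some minimizer $\hat x$ of $\ell$ uses only resources with $\bar p_r<1$. For these resources, $K_r\ge\Delta$ and $K_r/n_r\ge e^{-\bar p_r/c}$. The bound $\binom Ka\ge(K/\Delta)^a$ for $a\le\Delta\le K$ now gives $\omega(\hat x)\ge\Delta^{-\Delta}e^{-\ell^\star/c}$.

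Consequently $\pi_i(x)\le\Delta^{2\Delta}e^{-(\ell(x)-\ell^\star)/c}$. Taking logarithms and averaging over $\pi_i$ yields

$$
\mathbb E[R_i\mid\mathbf x_{-i}]\le c\,(\log q+2\Delta\log\Delta+\Delta)\le Cc. \tag{12}
$$

*3) Change of measure.* Let $g_i=\mathbb E[F^2\mid\mathbf x,y_i]^{1/2}$ and $\bar g_i=\mathbb E[g_i\mid\mathbf x_{-i}]$, so that $\mathbb E\bar g_i^2\le1$. From $g_i^2\le2\bar g_i^2+2(g_i-\bar g_i)^2$ and (12),

$$
\mathbb E[F^2R_i]=\mathbb E[g_i^2R_i]\le2Cc+2(1+\Delta)\,\mathbb E\operatorname{Var}(g_i\mid\mathbf x_{-i}).
$$

Given $\mathbf x_{-i}$, the function $g_i$ depends only on $y_i$. The law of total variance and Lemma 2 therefore give

$$
\mathbb E\operatorname{Var}(g_i\mid\mathbf x_{-i})\le(1+\Gamma)\,\mathbb E\operatorname{Var}(g_i\mid\mathbf x).
$$

Sum over $i$, and apply Lemma 1 and (11). ∎

### E. Proof of Lemma 5

Put $Q=(2\Delta+1)^m$ and $s=2mQ\Delta+1$. For feasible allocations, write $\mathbf y\sim\mathbf y'$ if they differ at no more than $s$ nodes, and let

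$$
\mathcal A(F)=\sum_{\mathbf y\sim\mathbf y'}\mu(\mathbf y)\big(F(\mathbf y)-F(\mathbf y')\big)^2 .
$$

We bound $\mathcal A$ by the Dirichlet form of Algorithm 2, and then bound the variance by $\mathcal A$.

*1) Routing through full nodes.* Suppose node $i$ has a unit of resource $r$ and node $j$ has room for one. Take a simple path from $i$ to $j$. To advance the unit from its current position to the next node on the path that has room, let the full nodes in between pass one unit forward, starting with the last of them. The current position sends last. Every move is legal because all capacities are at least one. Repeating this delivers the unit to $j$ in fewer than $n$ moves and restores all intermediate nodes. At any moment, at most three nodes other than $i$ differ from their original shares. In particular, the chain is irreducible.

If $\mathbf y\sim\mathbf y'$, at most $sm\Delta$ such deliveries turn $\mathbf y$ into $\mathbf y'$. Every state on the way differs from $\mathbf y$ at no more than $s+3$ nodes, so it has probability at least $e^{-(s+3)/c}\mu(\mathbf y)$. Every move has rate at least $e^{-2/c}$ and is used by at most $(nB)^{2s+3}$ pairs. Cauchy–Schwarz along these paths gives

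$$
\mathcal A(F)\le(ne^{1/c})^C\mathcal E(F). \tag{13}
$$

*2) A balanced interpolation.* Draw $\mathbf y$ and $\mathbf y'$ independently from $\mu$. Group the nodes into classes by the difference $d=y_i'-y_i$. There are at most $Q$ classes, and their sizes $\nu_d$ satisfy $\sum_d\nu_dd=0$.

Order each class uniformly at random and give its $j$th node the time $j/(\nu_d+1)$. Switch the nodes from $y_i$ to $y_i'$ in order of time, breaking ties by a fixed order of the classes. After $l$ switches, let $S_l$ be the switched set, $\boldsymbol\eta^l$ the resulting vector of shares, and $\alpha$ the time of the last switch, with $\alpha=0$ if $l=0$.

Given $(\mathbf y,\mathbf y')$, both $\alpha$ and the number $j_d$ of switched nodes in each class are determined, and

$$
(\nu_d+1)\alpha-1\le j_d\le(\nu_d+1)\alpha .
$$

This has two consequences. First, $|j_d-\alpha\nu_d|\le1$, so the total of $\boldsymbol\eta^l$ is within $Q\Delta$ of $b$ in each coordinate. Call such vectors in $\prod_i\mathcal Y_i$ *nearly feasible*. Second, $j_d$ is a most likely value of $\operatorname{Bin}(\nu_d,\alpha)$, and so has probability at least $1/(n+1)$. Since $S_l$ is uniform among the sets with these class counts,

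$$
\mathbb P(S_l=S\mid\mathbf y,\mathbf y')\le(n+1)^Q\,\alpha^{|S|}(1-\alpha)^{n-|S|}. \tag{14}
$$

*3) Congestion.* Adding or removing single units turns a nearly feasible $\boldsymbol\eta$ into a feasible allocation $\rho(\boldsymbol\eta)$ by changing at most $mQ\Delta$ nodes. Fix such a map $\rho$ that is the identity on feasible allocations. Then $\rho(\boldsymbol\eta^l)\sim\rho(\boldsymbol\eta^{l+1})$.

Extend $\mu$ to nearly feasible vectors by the same formula and the same normalizing constant. For every feasible $\mathbf u$,

$$
\sum_{\boldsymbol\eta:\,\rho(\boldsymbol\eta)=\mathbf u}\mu(\boldsymbol\eta)\le(nBe^{1/c})^s\mu(\mathbf u). \tag{15}
$$

Let $\bar{\boldsymbol\eta}=\mathbf y+\mathbf y'-\boldsymbol\eta^l$, which is also nearly feasible. Because the cost is separable, $\mu(\mathbf y)\mu(\mathbf y')=\mu(\boldsymbol\eta^l)\mu(\bar{\boldsymbol\eta})$. The triple $(\boldsymbol\eta^l,\bar{\boldsymbol\eta},S_l)$ determines $(\mathbf y,\mathbf y')$.

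There are at most $(n+1)^2$ possible values of $\alpha$, and $\sum_S\alpha^{|S|}(1-\alpha)^{n-|S|}=1$ for each. Summing (14) over $S$, $\alpha$ and $\bar{\boldsymbol\eta}$ gives

$$
\mathbb P(\boldsymbol\eta^l=\boldsymbol\eta)\le(n+1)^{Q+2}\,\mu(\boldsymbol\eta)\sum_{\bar{\boldsymbol\eta}}\mu(\bar{\boldsymbol\eta}).
$$

Two applications of (15) yield $\mathbb P(\rho(\boldsymbol\eta^l)=\mathbf u)\le(ne^{1/c})^C\mu(\mathbf u)$. Therefore

$$
\operatorname{Var}_\mu F=\tfrac12\mathbb E\big(F(\mathbf y)-F(\mathbf y')\big)^2\le\frac n2\sum_{l=0}^{n-1}\mathbb E\big(F(\rho(\boldsymbol\eta^l))-F(\rho(\boldsymbol\eta^{l+1}))\big)^2\le(ne^{1/c})^C\mathcal A(F),
$$

after enlarging $C$. Together with (13), this proves the lemma. ∎

### F. Proof of Lemma 6

Let $\mathbf y^\star$ be optimal. The vectors $y_i-y_i^\star$ sum to zero, so the nodes can be partitioned into minimal nonempty sets with zero sum. Order one such set as in (S4). Its nonempty partial sums are distinct by minimality, so it has at most $g$ nodes.

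Replacing $\mathbf y^\star$ by $\mathbf y$ on one part preserves feasibility. It therefore changes the cost by a nonnegative multiple of $1/M$. These changes sum to $j/M$, so at most $j$ of them are positive. Making the replacement on all other parts gives an optimal allocation that differs from $\mathbf y$ at no more than $gj$ nodes. ∎
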